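# Weighted Low Rank Approximation with Optimal Exponents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In weighted low rank approximation one is given $n\times n$ matrices $A$ and $W$ and seeks a matrix $B$ of rank at most $k$ minimizing $\sum_{i,j}W_{ij}^2(A_{ij}-B_{ij})^2$. When $W$ has rank $r$, a randomized algorithm of Razenshteyn, Song and Woodruff finds a $(1+\varepsilon)$-approximation in time $n^{O(k^2r/\varepsilon)}$.

We remove $\varepsilon$ from the exponent of $n$ without worsening its dependence on $k$ or $r$. Our algorithm is deterministic and runs in time
$$n^{O(k^2r)}\cdot\min\left\{2^{O(k^2r/\varepsilon)},\ (kr/\varepsilon)^{O(k^2r^2)}\right\}.$$
Under the Exponential Time Hypothesis, the exponent $k^2r$ of $n$ is optimal up to a constant factor, and, given that exponent, so is the exponent $k^2r^2$ of $1/\varepsilon$. The main step is to show that a sketch of the optimal solution can be replaced by $O(k^2r)$ real numbers together with a short string of bits.

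**Keywords:** low rank approximation, sketching, randomized rounding, real algebraic geometry

## 1. INTRODUCTION

The singular value decomposition finds the best rank-$k$ approximation of a matrix when all entries matter equally. Often they do not, because some entries are noisier than others and some are missing [16]. One is then given a non-negative weight matrix $W$ along with the data matrix $A$, both of size $n\times n$, and considers
$$F(U,V)=\|W\circ(A-UV^\top)\|_F^2,\qquad \mathrm{OPT}=\inf_{U,V\in\mathbb R^{n\times k}}F(U,V),$$
where $\circ$ is the entrywise product. This problem is NP-hard already for $k=1$, and the infimum need not be attained [10].

Razenshteyn, Song and Woodruff [15] proposed the rank $r$ of $W$ as a parameter. Their main theorem gives a $(1+\varepsilon)$-approximation in time $n^{O(k^2r/\varepsilon)}$ with probability $9/10$. They treat the $O(k^2r/\varepsilon)$ entries of a Gaussian sketch of the optimal solution as the unknowns of a polynomial system.

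To our knowledge, this is still the best published bound for general weights of rank $r$. Later work changes the objective, relaxes the output, or restricts the input. Ban, Woodruff and Zhang [3] add a ridge penalty and obtain time $n^{O((s+\log(1/\varepsilon))kr/\varepsilon)}$, where $s$ is a statistical dimension. They also give faster algorithms under further assumptions on $W$. Ban et al. [2] treat $\ell_p$ error, $0<p<2$, in time $n^{r\cdot\mathrm{poly}(k/\varepsilon)}$. Bhaskara et al. [7] allow additive error and a larger rank. Woodruff and Yasuda [18] obtain relative error in polynomial time, but their output need not have low rank. Li et al. [14] consider inputs with few distinct rows and columns.

This leaves two questions.

- *Does the exponent of $n$ in [15] have to grow as the accuracy improves?*
- *For a running time of the form $f(k,r)\,n^{a}(1/\varepsilon)^{b}$, how small can $a$ and $b$ be?*

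### 1.1 Our Results

Throughout, $A$ and $W$ have integer entries of at most $L$ bits, and time is counted in bit operations. Rational inputs reduce to this case by scaling.

**THEOREM 1.1.** *(Approximation Scheme) Let $W$ have rank $r$ and let $0<\varepsilon\le1/2$. There is a deterministic algorithm with running time*
$$n^{O(k^2r)}\cdot\min\left\{2^{O(k^2r/\varepsilon)},\ (kr/\varepsilon)^{O(k^2r^2)}\right\}\cdot\mathrm{poly}(L)$$
*that decides whether $\mathrm{OPT}=0$ and, if not, outputs rational $U,V$ with $F(U,V)\le(1+\varepsilon)\mathrm{OPT}$. If $\mathrm{OPT}=0$, it outputs a solution of cost at most any given $\tau\in(0,1/2)$, with an extra factor $\mathrm{poly}(\log(1/\tau))$ in the running time.*

The first bound replaces $n^{1/\varepsilon}$ by $n\,2^{1/\varepsilon}$ in the result of [15], for all values of the parameters. By the second bound, the time $n^{O(k^2r)}$ that [15] spends on a constant factor already suffices for $\varepsilon=kr\cdot n^{-1/r}$. The theorem also dispenses with the bound on $\|UV^\top\|_F$ assumed in [15, Theorem 5.1].

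For constant $\varepsilon$, our exponent of $n$ has the same order as in [15]. We show that this is unavoidable. The Exponential Time Hypothesis (ETH) states that for some $c>0$, 3-SAT on $q$ variables cannot be solved in time $O(2^{cq})$ [13].

**THEOREM 1.2.** *(Hardness at Low Accuracy) Under ETH there is an absolute constant $c>0$ with the following property. For any fixed $k\ge12$ and $r\ge38$, no algorithm finds a $2^n$-approximation in time $O(n^{ck^2r})$ on all instances with $\mathrm{rank}(W)\le r$, $L\le n^2$ and $\mathrm{OPT}>0$.*

**THEOREM 1.3.** *(Hardness at High Accuracy) Under ETH there are absolute constants $c,C>0$ with the following property. For any fixed $k\ge1$ and $r\ge5$, no algorithm finds a $(1+n^{-C})$-approximation in time $O(n^{ck^2r^2})$ on all instances with $\mathrm{rank}(W)\le r$ and $\mathrm{OPT}>0$. This holds even if all weights lie in $\{200k,200k+1,200k+2\}$ and $|A_{ij}|=O(k^4)$.*

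Hence a running time $f(k,r)\,n^a(1/\varepsilon)^b\,\mathrm{poly}(L)$ requires $a=\Omega(k^2r)$ and $a+b=\Omega(k^2r^2)$. Theorem 1.1 meets both bounds at once. Theorem 1.3 also shows that no exact algorithm can achieve the exponent $O(k^2r)$.

The lower bound of [15] is $2^{\widetilde\Omega(r)}$ and does not address the exponent of $n$. Note that Theorem 1.2 uses weights with polynomially many bits and says nothing about small weights.

### 1.2 Our Techniques

**Rounding the Sketch.** In [15], each entry of the sketch is a real unknown and costs a factor $n^{O(1)}$. These entries cannot simply be rounded. The regression problems for the rows may be arbitrarily ill-conditioned, and OPT may be tiny compared with $\|W\circ A\|_F^2$.

We therefore change coordinates first. As observed in [18], $W\circ A$ is within squared distance OPT of a matrix of rank $kr$. It follows that all row residuals lie in one subspace of dimension $O(kr)$, up to known vectors of total squared length $O(\mathrm{OPT})$. Spectral sparsification [6] selects $O(kr)$ weighted columns that give well-conditioned coordinates on this subspace. Each selected column is described by $k+1$ real numbers, and in these coordinates the sketch can be rounded to small integers.

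**Removing the Bias.** Rounding to a constant number of bits per entry biases a least squares problem. We use two independent roundings, which is the "double sampling" idea of Zhang et al. [19]. A small ridge term controls the rows on which the sketch fails. This lets us replace Gaussians by sign matrices of limited independence, as in [9], and enumerate them.

**Avoiding the Enumeration.** Once a small Gram matrix is fixed, our solution is an affine function of the rounded sketch. It thus lies in a subspace of dimension $O(k^2r/\varepsilon)$ that depends on the real unknowns. We search this subspace with the critical point method for few quadratic forms, due to Barvinok [4] and Grigoriev and Pasechnik [11]. This adds $O(k^2r^2)$ unknowns, but their degree does not depend on $n$.

**Lower Bounds.** For Theorem 1.2, we use geometrically decaying weights to let a row read any one of $\Omega(k^2r)$ numbers stored in $V$. For Theorem 1.3, we use the fact that $W\circ W$ can have rank $\Omega(r^2)$ to impose that many $k\times k$ quadratic matrix equations.

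## 2. PRELIMINARIES

**Notation.** We assume $n\ge2$, $1\le k,r\le n$, and that $1/\varepsilon$ is an integer. The rows of $U$ and $V$ are $u_i$ and $v_j$. We put $M=W\circ A$ and write $M^i$ for its $i$-th row, viewed as a column vector. The matrix $D_i$ is diagonal and carries the $i$-th row of $W$, so that
$$F(U,V)=\sum_i\|D_iVu_i-M^i\|^2.$$
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a random variable $X$, we write $\|X\|_{L^\ell}=(\mathrm E|X|^\ell)^{1/\ell}$.

We use three known theorems.

**THEOREM 2.1** ([5]). *Let $\varphi(x,\Lambda)$ be a conjunction of $m$ polynomial equations and inequalities in $x\in\mathbb R^v$ and $\Lambda\in\mathbb R$, of degree at most $D\ge2$, with $H$-bit integer coefficients. In time $(mD)^{O(v)}\mathrm{poly}(H)$ one can compute a quantifier-free formula in $\Lambda$ equivalent to $\exists x\,\varphi$. If $\Lambda$ does not occur and $\varphi$ is satisfiable, then in the same time one can find a solution, with coordinates given as rational functions of one real algebraic number.*

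**THEOREM 2.2** ([6, Theorem 3.1] with parameter $9$). *For every subspace $\mathcal R\subseteq\mathbb R^n$ there is an $\omega\in\mathbb R^n$ with at most $9\dim\mathcal R$ non-zero entries such that $\|\omega\circ x\|\le\|x\|\le2\|\omega\circ x\|$ for all $x\in\mathcal R$.*

**THEOREM 2.3** ([12, Theorem 1.1]). *Every matrix has a set of at most $2h$ rows such that projecting all rows onto their span gives squared Frobenius error at most twice that of the best rank-$h$ approximation.*

Our algorithms produce lists of parametrized candidate solutions.

**DEFINITION 2.4.** A *family* is a map $(\xi,\zeta)\mapsto(U,V)=(P_U,P_V)/q$, where $q\not\equiv0$ and the entries of $P_U,P_V$ are integer polynomials in $\xi\in\mathbb R^v$ and $\zeta\in\mathbb R^{v'}$. Its *value* is the infimum of $F(U,V)$ over the points with $q\ne0$.

Every value is at least OPT. The next lemma computes it while charging little for variables of low degree.

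**LEMMA 2.5.** *Suppose that the polynomials of a family have $H$-bit coefficients, degree at most $D\ge2$ in $\xi$, and degree at most $D'$ in $\zeta$. Put $\Delta=D'+v+\lceil\log_2D\rceil+2$. Then the value can be computed exactly, as a real algebraic number, in time*
$$D^{O(v)}\Delta^{O(v+v')}\mathrm{poly}(n,L,H).$$

*Proof.* The polynomial
$$g(\xi,\zeta,\Lambda)=\Lambda q^4-\|W\circ(q^2A-P_UP_V^\top)\|_F^2\tag{1}$$
is positive exactly when $q\neq0$ and $F(U,V)<\Lambda$.

Let $b=\lfloor\log_\Delta(4D)\rfloor+1$. Introduce variables $\xi_{i,j}$ for $0\le j<b$, with $\xi_{i,0}=\xi_i$ and equations $\xi_{i,j+1}=\xi_{i,j}^\Delta$. Writing the exponent of each $\xi_i$ in base $\Delta$ turns $g$ into a polynomial of degree at most $vb\Delta+4D'+1=\Delta^{O(1)}$. The new system has $\Delta^{O(1)}$ constraints and $vb+v'$ variables besides $\Lambda$. Since $\Delta^b\le4D\Delta$, Theorem 2.1 eliminates these variables in the stated time.

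The resulting formula defines the interval $(\text{value},\infty)$. Its endpoint is a root of one of the output polynomials, and we find it by real root isolation. $\square$

## 3. ROUNDED REGRESSION SKETCH

Let $t\ge C_0k$ for a large absolute constant $C_0$, and put $\lambda=k/t$. Let $\mathcal S$ be a multiset of matrices in $\{\pm1\}^{t\times n}$ such that the entries of a random member are uniform and $8k$-wise independent. Such a multiset can be constructed in time $(nt)^{O(k)}$ [1].

**THEOREM 3.1.** *Let $\Phi\in\mathbb R^{n\times p}$ satisfy $\|\Phi\|\le2$. For $i\in[n]$, let $m_i\in\mathbb R^n$, and let $\mathcal Z_i\subseteq\mathbb R^p$ be an affine subspace of dimension at most $k$ such that $\|\Phi z\|\ge\|z\|$ on its linear span. Let $\Pi_i$ be the orthogonal projector onto the direction space of $\mathcal Z_i$, and let $f_i=\min_{z\in\mathcal Z_i}\|\Phi z+m_i\|^2$.*

*Then there are $S\in\mathcal S$ and $\Psi,\Psi'\in\mathbb Z^{t\times p}$ with $\|\Psi\|_F^2+\|\Psi'\|_F^2\le40tp$ such that the points*
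$$\hat z_i=\operatorname*{argmin}_{z\in\mathcal Z_i}\ \left\|\tfrac1t\Pi_i\Psi^\top(\Psi'z+Sm_i)\right\|^2+\lambda\|z\|^2$$
*satisfy*
$$\sum_i\|\Phi\hat z_i+m_i\|^2\le\sum_if_i+O(\lambda)\sum_i\left(f_i+\|m_i\|^2\right).$$

To prove the theorem, draw $S$ from $\mathcal S$. Obtain $\Psi=S\Phi+E$ and $\Psi'=S\Phi+E'$ by rounding each entry of $S\Phi$ at random to a neighboring integer, without bias. Given $S$, the entries of $E$ and $E'$ are independent, centered, and bounded by $1$.

**CLAIM 3.2.** *For even $\ell\le4k$, all $a,b\in\mathbb R^p$ and all $m\in\mathbb R^n$,*
$$\left\|\tfrac1t\langle\Psi a,\Psi'b+Sm\rangle-\langle\Phi a,\Phi b+m\rangle\right\|_{L^\ell}=O\big(\sqrt{\ell/t}\big)\,\|a\|\,(\|b\|+\|m\|).$$

*Proof.* We use the moment forms of the Hoeffding and Bernstein inequalities [17, Chapter 2].

- A linear combination of independent centered variables bounded by $1$, with coefficient vector $c$, has $L^\ell$ norm $O(\sqrt\ell\,\|c\|)$.
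- A product of two such combinations, with coefficient vectors $c$ and $c'$, is subexponential. For $\ell\le t$, the centered average of $t$ independent such products has $L^\ell$ norm $O(\sqrt{\ell/t}\,\|c\|\|c'\|)$.

Put $x=\Phi a$ and $y=\Phi b+m$. The variable to be bounded equals
$$\left(\tfrac1t\langle Sx,Sy\rangle-\langle x,y\rangle\right)+\tfrac1t\langle Ea,E'b\rangle+\tfrac1t\langle Sx,E'b\rangle+\tfrac1t\langle Ea,Sy\rangle.$$

The $\ell$-th power of the first term is a polynomial of degree at most $8k$ in the entries of $S$. We may therefore compute its expectation with fully independent signs, and the second fact gives the bound $O(\sqrt{\ell/t})\|x\|\|y\|$. This holds for any two vectors, so $\|Sx\|$ and $\|Sy\|$ have $L^\ell$ norms $O(\sqrt t\|x\|)$ and $O(\sqrt t\|y\|)$.

Now condition on $S$. By the second fact, the second term has norm $O(\sqrt{\ell/t})\|a\|\|b\|$. By the first fact, the last two terms have norms $O(\sqrt\ell)\|Sx\|\|b\|/t$ and $O(\sqrt\ell)\|a\|\|Sy\|/t$. Take $L^\ell$ norms over $S$ and use $\|\Phi\|\le2$. $\square$

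Fix $i$ and drop it from the notation. Let $\mathcal T$ be the direction space of $\mathcal Z$, let $z^*\in\mathcal Z$ attain $f$, and put
$$\sigma^2=f+\|m\|^2,\qquad h(z)=\tfrac1t\Pi\Psi^\top(\Psi'z+Sm),\qquad\Theta=\|h(z^*)\|^2+\lambda\|z^*\|^2.$$

**CLAIM 3.3.** $\|\Theta\|_{L^2}=O(\lambda\sigma^2)$.

*Proof.* We have $\|z^*\|\le\|\Phi z^*\|\le\sqrt f+\|m\|\le2\sigma$. Optimality gives $\langle\Phi a,\Phi z^*+m\rangle=0$ for all $a\in\mathcal T$. So Claim 3.2 with $\ell=4$ yields $\|\langle a,h(z^*)\rangle^2\|_{L^2}=O(\sigma^2/t)$ for unit vectors $a\in\mathcal T$. Sum over an orthonormal basis of $\mathcal T$. $\square$

**CLAIM 3.4.** *With probability $1-O(\lambda^2)$, all $z,z'\in\mathcal Z$ satisfy $\|h(z)-h(z')\|\ge\frac12\|z-z'\|$.*

*Proof.* Consider the bilinear form $\frac1t\langle\Psi a,\Psi'b\rangle-\langle\Phi a,\Phi b\rangle$ on $\mathcal T$. Take a $1/4$-net of the unit sphere of $\mathcal T$ with at most $9^k$ points. By Claim 3.2 with $\ell=4k$ and Markov's inequality, the form exceeds $1/4$ in absolute value on some pair of net points with probability at most $81^k\,(O(\lambda))^{2k}=O(\lambda^2)$.

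Otherwise the form has operator norm at most $1/2$. For $a=z-z'$ we then get
$$\langle a,h(z)-h(z')\rangle\ge\|\Phi a\|^2-\tfrac12\|a\|^2\ge\tfrac12\|a\|^2.\qquad\square$$

We can now finish the proof of Theorem 3.1. By the definition of $\hat z$, both $z=\hat z$ and $z=z^*$ satisfy $\|h(z)\|^2\le\Theta$ and $\|z\|^2\le\Theta/\lambda$. Thus $\|\hat z-z^*\|^2$ is at most $16\Theta$ on the event of Claim 3.4, and it is always at most $4\Theta/\lambda$. By the Cauchy–Schwarz inequality,
$$\mathrm E\|\hat z-z^*\|^2\le16\,\mathrm E\Theta+\frac4\lambda\|\Theta\|_{L^2}\cdot O(\lambda)=O(\lambda\sigma^2).$$
By Pythagoras,
$$0\le\|\Phi\hat z+m\|^2-f=\|\Phi(\hat z-z^*)\|^2\le4\|\hat z-z^*\|^2.$$
Sum over $i$. By Markov's inequality, the error bound of the theorem holds with probability at least $3/4$.

Finally, $\mathrm E\|\Psi\|_F^2\le t\|\Phi\|_F^2+tp\le5tp$, and likewise for $\Psi'$. So the norm bound also holds with probability at least $3/4$, and some outcome satisfies both. $\square$

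## 4. REMOVING $\varepsilon$ FROM THE EXPONENT

This section and the next estimate OPT. Section 6 turns the estimate into a solution.

**THEOREM 4.1.** *In time $n^{O(k^2r)}2^{O(k^2r/\varepsilon)}\mathrm{poly}(L)$ one can compute a family whose value is at most $(1+\varepsilon)\mathrm{OPT}$, together with that value.*

**LEMMA 4.2.** *In time $n^{O(kr)}\mathrm{poly}(L)$ one can compute a rational matrix $\bar M$ of rank at most $2kr$ and bit size $\mathrm{poly}(n,L)$ with $\|M-\bar M\|_F^2\le2\,\mathrm{OPT}$.*

*Proof.* Every matrix $W\circ(UV^\top)$ has rank at most $kr$. So the best rank-$kr$ approximation of $M$ has squared error at most OPT. Try all sets of at most $2kr$ rows and apply Theorem 2.3. $\square$

Put $m_i=\bar M^i-M^i$ and $p=\min(n,27kr)$, and let $t=\Theta(k/\varepsilon)$ with a large constant. A *guess* consists of a set $J\subseteq[n]$ of size $p$, a matrix $S\in\mathcal S$, and matrices $\Psi,\Psi'\in\mathbb Z^{t\times J}$ with $\|\Psi\|_F^2+\|\Psi'\|_F^2\le40tp$. Write $C=\Psi^\top\Psi'$.

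For each guess we create real variables $\omega_j\in\mathbb R$ and $v_j\in\mathbb R^k$ for $j\in J$, and one more variable $\mu$. Let $T_i$ be the $J\times k$ matrix with rows $\omega_jW_{ij}v_j^\top$, and define
$$z_i(u)=T_iu-(\omega_j\bar M_{ij})_{j\in J},\qquad\Pi_i^\mu=T_i(T_i^\top T_i+\mu I)^{-1}T_i^\top.$$
For $\mu>0$, let $\hat U$ have rows
$$\hat u_i=\operatorname*{argmin}_{u\in\mathbb R^k}\ \left\|\tfrac1t\Pi_i^\mu\big(Cz_i(u)+\Psi^\top Sm_i\big)\right\|^2+\lambda\|z_i(u)\|^2+\mu\|u\|^2.\tag{2}$$
This is a strictly convex quadratic problem. By Cramer's rule, $\hat u_i$ is a rational function of degree $O(k^2)$ in the variables, and its denominator does not vanish for $\mu>0$.

The same construction for $A^\top$ and $W^\top$, with its own guess and its own variables, defines $\hat V$. Each pair of guesses thus gives a family $\xi\mapsto(\hat U,\hat V)$, where $\xi$ collects all $O(k^2r)$ variables.

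**Optimization.** The $\ell_1$ norm of an integer vector is at most its squared Euclidean norm. So there are at most $2^{2tp}\binom{42tp}{2tp}=2^{O(k^2r/\varepsilon)}$ choices of $(\Psi,\Psi')$. There are $n^{O(kr)}t^{O(k)}$ choices of $(J,S)$.

Over a common denominator, each family has degree $O(nk^2)$ and coefficients of $\mathrm{poly}(n,L,1/\varepsilon)$ bits. Lemma 2.5, with $v'=0$, computes its value in time $n^{O(k^2r)}\mathrm{poly}(L,1/\varepsilon)$. We keep the family of smallest value.

**Near-optimality.** We first treat one side.

**LEMMA 4.3.** *For every $V\in\mathbb R^{n\times k}$ there are a guess and values of the $\omega_j$ and $v_j$ such that*
$$\lim_{\mu\to0^+}F(\hat U,V)\le(1+\varepsilon/3)\min_UF(U,V).$$

*Proof.* Let $\mathcal R$ be spanned by the vectors $\bar M^i$ and the columns of all the matrices $D_iV$. The $D_i$ span a space of dimension $r$, so $\dim\mathcal R\le3kr$. Take $\omega$ from Theorem 2.2, let $J$ contain its support, and let the $v_j$ be the corresponding rows of $V$.

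The map $x\mapsto(\omega_jx_j)_{j\in J}$ is injective on $\mathcal R$. Call its image $\mathcal R'$. Let $\Phi$ be its inverse on $\mathcal R'$ and zero on the orthogonal complement of $\mathcal R'$. Then $\|\Phi\|\le2$, and $\|\Phi z\|\ge\|z\|$ on $\mathcal R'$. The vector $z_i(u)$ is the image of $D_iVu-\bar M^i\in\mathcal R$, and hence
$$\Phi z_i(u)+m_i=D_iVu-M^i.$$

Apply Theorem 3.1 with $\mathcal Z_i=z_i(\mathbb R^k)\subseteq\mathcal R'$. Here $\sum_if_i=\min_UF(U,V)$ and $\sum_i\|m_i\|^2\le2\,\mathrm{OPT}\le2\sum_if_i$. We obtain $S,\Psi,\Psi'$ with
$$\sum_i\|\Phi\hat z_i+m_i\|^2\le(1+\varepsilon/3)\sum_if_i.$$

It remains to show that $z_i(\hat u_i)\to\hat z_i$ as $\mu\to0^+$. The first two terms of (2) depend on $u$ only through $T_iu$, so $\hat u_i\in(\ker T_i)^\perp$. Also $\Pi_i^\mu\to\Pi_i$. On $(\ker T_i)^\perp$, the objective in (2) therefore converges coefficientwise to the objective defining $\hat z_i$, which is strictly convex there. So the minimizers converge. $\square$

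Given any $(U,V)$, apply Lemma 4.3 to $V$ and fix a small $\mu$. Then apply its transposed version to the resulting $\hat U$. This shows that the smallest value in our finite list is at most $(1+\varepsilon/3)^2F(U,V)+\eta$ for every $\eta>0$. Taking the infimum over $(U,V)$ proves Theorem 4.1. $\square$

## 5. POLYNOMIAL DEPENDENCE ON $1/\varepsilon$

**THEOREM 5.1.** *The conclusion of Theorem 4.1 can also be reached in time $n^{O(k^2r)}(kr/\varepsilon)^{O(k^2r^2)}\mathrm{poly}(L)$.*

View $(U,V)$ as a vector $x\in\mathbb R^{2nk}$. A rank factorization of $W$ gives rational numbers $\alpha_{ih},\beta_{jh}$ with $W_{ij}^2=\sum_{h=1}^{r^2}\alpha_{ih}\beta_{jh}$. Therefore
$$F=\|M\|_F^2-2\sum_{i,j}W_{ij}^2A_{ij}\langle u_i,v_j\rangle+\sum_{h=1}^{r^2}\Big\langle\sum_i\alpha_{ih}u_iu_i^\top,\ \sum_j\beta_{jh}v_jv_j^\top\Big\rangle.$$
So $F(x)=\pi(x^\top Q_1x,\dots,x^\top Q_sx)$ with $s=2k^2r^2+1$. The matrices $Q_j$ are rational and symmetric, and $\pi$ is a polynomial with $\partial_1\pi\equiv-2$.

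Let $B$ be a real $2nk\times N$ matrix. Put $R_0=I$, $R_j=B^\top Q_jB$ for $j\ge1$, $\Gamma=\mathrm{diag}(1,\dots,N)$, and
$$\mathcal L(\theta,y)=\sum_{j=0}^sy_j(R_j+\theta\Gamma^j).$$
Let $K\subseteq[N]$ have size at most $s$ and complement $\bar K$. For $\zeta=(\theta,y,w_K)$ with $\det\mathcal L_{\bar K\bar K}\ne0$, extend $w_K\in\mathbb R^K$ to a vector $w(\zeta)\in\mathbb R^N$ by
$$w_{\bar K}=-\mathcal L_{\bar K\bar K}^{-1}\mathcal L_{\bar KK}\,w_K.$$
The empty determinant is $1$. The proof of the next lemma follows the deformation argument of [11].

**LEMMA 5.2.** $\inf_{K,\zeta}F(Bw(\zeta))=\inf_{w\in\mathbb R^N}F(Bw)$.

*Proof.* We first show that, for all but finitely many $\theta$, every $y\neq0$ satisfies $\dim\ker\mathcal L(\theta,y)\le s$. Consider the pairs $([\theta_0:\theta_1],[y])\in\mathbb P^1(\mathbb C)\times\mathbb P^s(\mathbb C)$ for which $\sum_jy_j(\theta_0R_j+\theta_1\Gamma^j)$ has rank less than $N-s$. They form a Zariski-closed set, so its projection to $\mathbb P^1$ is closed. The projection misses $[0:1]$, because a non-zero polynomial of degree at most $s$ has at most $s$ roots among $1,\dots,N$. Hence the projection is finite.

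Now fix $w^*\ne0$. For small $\theta>0$ outside the exceptional set, let $w_\theta$ minimize
$$\pi\big((w^\top(R_j+\theta\Gamma^j)w)_{j=1}^s\big)$$
on the sphere $\|w\|=\|w^*\|$. As $\theta\to0$, this function converges to $F(Bw)$ uniformly on the sphere. Thus $\limsup_{\theta\to0}F(Bw_\theta)\le F(Bw^*)$.

The Lagrange condition says that $\mathcal L(\theta,y)w_\theta=0$ for some $y$ with $y_1=-2$. This symmetric matrix has rank at least $N-s$, and it has an invertible principal submatrix of order equal to its rank. Taking $\bar K$ to index that submatrix gives $w_\theta=w(\zeta)$ for some $\zeta$. The case $w^*=0$ follows by continuity. $\square$

**Algorithm.** On each side we enumerate only $(J,S,C)$, where $C$ ranges over the integer $p\times p$ matrices with entries at most $20tp$ in absolute value. This range contains every product $\Psi^\top\Psi'$ from Section 4. The number of choices is $n^{O(kr)}(kr/\varepsilon)^{O(k^2r^2)}$.

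With $C$ fixed, the Hessian of (2) does not involve $\Psi$, and the term linear in $u$ is affine in $\Psi$. Consequently
$$(\hat U,\hat V)=B(\xi)\,w/q(\xi),$$
where $B$ and $q$ are polynomial in $\xi$, and $w$ lists the number $1$ and the entries of the matrices $\Psi$ of the two sides. The dimension of $w$ is $N=2tp+1$.

For each $K$, form the family $(\xi,\zeta)\mapsto B(\xi)w(\zeta)$, with $\mathcal L$ built from $B(\xi)$. Its denominator is not identically zero, since $\mathcal L=I$ at $\theta=0$ and $y=(1,0,\dots,0)$. Every solution considered in Section 4 lies in the column space of some $B(\xi)$. By Lemma 5.2, one of the new families has value at most $(1+\varepsilon)\mathrm{OPT}$.

**Running time.** There are at most $(N+1)^s=(kr/\varepsilon)^{O(k^2r^2)}$ sets $K$. Each family has
$$v=O(k^2r),\quad v'=O(k^2r^2),\quad D=\mathrm{poly}(n/\varepsilon),\quad D'\le2N+1,\quad H=\mathrm{poly}(n,L,1/\varepsilon).$$
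Its polynomials can be expanded, using division-free determinants, within the time bound of Lemma 2.5. That bound is
$$(n/\varepsilon)^{O(k^2r)}\,(kr/\varepsilon+\log n)^{O(s)}\,\mathrm{poly}(L).$$
If $\log n\le s^2$, then $(\log n)^{O(s)}\le s^{O(s)}$. Otherwise $s<\sqrt{\log n}$, and $(\log n)^{O(s)}\le n^{O(1)}$. This proves Theorem 5.1. $\square$

## 6. RECOVERING A RATIONAL SOLUTION

Run the two algorithms in parallel with accuracy $\varepsilon/3$. Let $\Lambda^*$ be the value returned by the first to finish, and let $T$ be the smaller of the two time bounds. Since $\mathrm{OPT}\le\Lambda^*\le(1+\varepsilon/3)\mathrm{OPT}$, we learn whether $\mathrm{OPT}=0$.

A non-zero root of an integer polynomial with $T$-bit coefficients has absolute value between $2^{-O(T)}$ and $2^{O(T)}$. So if $\Lambda^*>0$, we can choose a rational $\Lambda\in(\Lambda^*,(1+\varepsilon/3)\Lambda^*]$ with $\mathrm{poly}(T)$ bits. If $\Lambda^*=0$, we choose a power of two $\Lambda\in[\tau/2,\tau]$ and add $\log(1/\tau)$ to $T$.

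Apply the second part of Theorem 2.1 to the system in the proof of Lemma 2.5. It returns a point $(\xi,\zeta)$ at which the polynomial $g$ of (1) is positive. By taking resultants, the coordinates of this point and the value of $g$ there are roots of integer polynomials of bit size $\mathrm{poly}(T)$. Hence $g\ge2^{-\mathrm{poly}(T)}$ at the point, and $\|\nabla g\|\le2^{\mathrm{poly}(T)}$ within unit distance of it.

Rounding the point to $\mathrm{poly}(T)$ bits therefore keeps $g$ positive. Evaluating the family at the rounded point gives rational $U,V$ with $F(U,V)<\Lambda$. This completes the proof of Theorem 1.1. $\square$

## 7. HARDNESS

Both lower bounds are reductions from Clique. We use the following standard form of its hardness (cf. [8]).

**LEMMA 7.1.** *Under ETH there are $c_0,d_0>0$ such that, for every fixed $d\ge d_0$, no algorithm decides in time $O(\nu^{c_0d})$ whether a $\nu$-vertex graph has a $d$-clique.*

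*Proof.* Under ETH, for some $c_1>0$, 3-coloring of $q$-vertex graphs has no $O(2^{c_1q})$-time algorithm [13]. Split the vertices into $d$ nearly equal parts. Create a vertex for each proper coloring of each part, and join compatible colorings of different parts. The new graph has $O(3^{q/d})$ vertices, and its $d$-cliques are the proper 3-colorings. Take $c_0=c_1/2$ and $d_0$ large. $\square$

From now on $k$ and $r$ are fixed, the graph has vertex set $[\nu]$, and $\nu$ is large in terms of $k$ and $r$. Each reduction takes time $\nu^{O(1)}$ and has $\nu\le n\le\nu^{O(1)}$, with absolute constants in the exponents. It thus suffices to encode cliques of size $d=\Omega(k^2r)$ for Theorem 1.2 and $d=\Omega(k^2r^2)$ for Theorem 1.3. If $d$ is below an absolute constant, then for small $c$ the excluded running time is too short to write the output. Notation is local to each subsection.

### 7.1 Low accuracy: proof of Theorem 1.2

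Let $\kappa=\lfloor(k-4)/8\rfloor$ and $m=\lfloor(r-34)/4\rfloor$. A *slot* is a triple $\sigma=(h,b,a)\in[m]\times[\kappa]^2$. There are $d=m\kappa^2=\Omega(k^2r)$ slots. Put
$$n=\nu^3,\qquad\beta=100n^22^n,\qquad\Omega=\beta^{10\nu}.$$
A slot will hold vertex $p$ by storing the number $\beta^p$, in four copies.

**Columns.** For each copy $c\in[4]$, name $2\kappa+1$ separate coordinates of $\mathbb R^k$ as $x^c_1,\dots,x^c_\kappa,y^c_1,\dots,y^c_\kappa,z^c$. Put $s^c=\sum_ax_a^c$. We regard each $v_j$ as a linear form on $\mathbb R^k$ and give each column an *intended form*.

- There are $k$ *coordinate* columns, one for each coordinate.
- There are twelve *probe* columns: $s^c$ and $z^c$ for $c\in[4]$, $s^c-s^1$ for $c\ge2$, and $z^1+s^2+z^3+s^4$.
- For each $(c,h,b)$ there is a *storage* column $\sum_a\xi^c_{h,b,a}x_a^c+y_b^c-z^c$, with unknown coefficients $\xi$.

**Rows.** There is a *pin* row for each $l\in[k]$. If the $l$-th coefficient of a column's intended form is a known constant, then the entry of $A$ in this row and column is that constant, with weight $\Omega^k$. If the coefficient is unknown, then the entry is $0$, with weight $\beta^{-\nu-1}$.

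All other rows are *test* rows. A test row selects one slot $(h,b,a)$ for each copy $c$. Outside the probes its entries of $A$ are $0$, and its weights are as follows. (Quadratic weights are used in a similar way in [15, Lemma 7.2].)

| Column | Weight |
|---|---|
| coordinate $x^c_l$ | $\Omega(l-a)^2+\Omega^{-1}$ |
| coordinate $y^c_l$ | $\Omega^{2(l-b)+1}$ |
| any other coordinate | $\Omega^{-1}$ |
| storage $(c,h,l)$ | $\Omega^{2(b-l)+1}$ |
| storage $(c,h',l)$ with $h'\ne h$ | $0$ |

There are two kinds of test rows. Probes that are not mentioned have weight $0$.

- For each slot $\sigma$, a *copy* row selects $\sigma$ in all four copies. It asks for $z^c=1$ and $s^c-s^1=0$ with weight $\Omega$, and for $s^1=0$ with weight $1$.
- For all slots $\sigma\ne\sigma'$ and all non-adjacent (possibly equal) vertices $p,p'$, a *clause* row selects $\sigma,\sigma,\sigma',\sigma'$. It asks for $z^1+s^2+z^3+s^4=1$ with weight $\Omega$. It asks for $s^1,z^2,s^3,z^4$ to be $0$ with weights $\beta^p,\beta^{-p},\beta^{p'},\beta^{-p'}$, respectively.

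Pad both matrices with zeros to size $n\times n$. The pin rows have five weight patterns. The weights of the test rows span at most $3+1+m$ dimensions per copy, one for the other coordinates, and twelve for the probes. So $\mathrm{rank}(W)\le4m+34\le r$. After scaling, the weights are integers of $O(k\nu n)\le n^2$ bits.

**Completeness.** Let $(p_\sigma)$ be a clique. Use the intended forms with $\xi_\sigma^c=\beta^{p_\sigma}$, and use the standard basis vectors for the pin rows.

In a test row, for each $c$ we may choose any $s^c\in[0,1]$ and set
$$x^c=s^ce_a,\qquad z^c=\xi^c_{h,b,a}s^c,\qquad y_l^c=\begin{cases}z^c-\xi^c_{h,l,a}s^c,&l<b,\\0,&l\ge b.\end{cases}$$
Outside the probes, every non-zero residual is then at most $2\beta^\nu$ and has weight at most $1/\Omega$.

In a copy row take $s^c=\beta^{-p_\sigma}$. In a clause row we have $p_\sigma\ne p$ or $p_{\sigma'}\ne p'$; by symmetry assume the former. Take $s^1=\beta^{-p_\sigma}$ if $p_\sigma>p$, and $s^2=1$ if $p_\sigma<p$. Set the other $s^c$ to zero.

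All weighted residuals are now at most $1/\beta$. Thus $2^n\,\mathrm{OPT}\le2^nn^2/\beta^2=1/(100\beta)$.

**Soundness.** Suppose $F(U,V)\le1/(100\beta)$, so that each weighted residual is at most $\beta^{-1/2}/10$. In this argument the implied constants may depend on $k$.

The block of $UV^\top$ on the pin rows and coordinate columns is $I+O(\Omega^{-k})$, so it is invertible. Change basis in $\mathbb R^k$ so that the coordinate columns are exactly the coordinates. The pin rows of $U$ then form a matrix $U_0=I+O(\Omega^{-k})$.

Define the $\xi^c_\sigma$ to be the corresponding entries of the vectors $U_0v_j$. Then $|\xi_\sigma^c|\le\beta^{\nu+1/2}$, and each $v_j$ is within $O(\beta^{\nu+1}\Omega^{-k})$ of its intended form. In a test row of $U$, all coordinates are at most $\Omega^{2\kappa}$ in absolute value. So on test rows, every column evaluates its intended form up to $O(1/\Omega)$.

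A test row that selects $\sigma=(h,b,a)$ in copy $c$ has $|x_l^c|\le1/\Omega$ for $l\ne a$, and $|y^c_b|\le1/\Omega$. The storage column $(c,h,b)$ therefore gives
$$z^c=\xi_\sigma^cs^c+O(\beta^{\nu+1}/\Omega).\tag{3}$$

In the copy row of $\sigma$, equation (3) gives $\xi^c_\sigma s^1=1+o(1)$ for every $c$, while $|s^1|\le\beta^{-1/2}/9$. So the four numbers $\xi^c_\sigma$ agree up to factors $1+o(1)$, and there is a $p_\sigma\in[\nu]$ with
$$\beta^{p_\sigma-1/2}\le|\xi^1_\sigma|\le\beta^{p_\sigma+1/2}.$$
In particular the pin rows cost at least $\beta^{-2\nu-1}$, which shows that $\mathrm{OPT}>0$.

Suppose that $p_\sigma$ and $p_{\sigma'}$ are non-adjacent for some $\sigma\neq\sigma'$. In their clause row, equation (3) and the weights on $s^1,z^2,s^3,z^4$ force each of $|z^1|,|s^2|,|z^3|,|s^4|$ to be at most $1/10+o(1)$. But $z^1+s^2+z^3+s^4=1+o(1)$, a contradiction.

Hence the $p_\sigma$ form a clique, and the cost of any $2^n$-approximation decides $d$-Clique. $\square$

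### 7.2 High accuracy: proof of Theorem 1.3

Put $g=\lfloor(r+1)/2\rfloor\ge3$, $T=g^2$, $m=\lfloor(T-5)/4\rfloor$, and $d=m\binom{k+1}2=\Omega(k^2r^2)$.

For a small parameter $\delta>0$, write $X\approx X'$ if $\|X-X'\|_F\le\nu^{a}\delta^{1/a}$ for an absolute constant $a$, which may grow from one step to the next. All matrices below have dimensions and norms $\nu^{O(1)}$, and there are boundedly many steps. At the end we take $\delta=\nu^{-a'}$ with $a'$ a sufficiently large absolute constant.

**LEMMA 7.2.** *One can construct symmetric integer $N\times N$ matrices $Q_1,\dots,Q_T$ with $\sum_tQ_t=0$, where $N=k+2d\nu$ and the entries are at most $\nu^{O(1)}$ in absolute value, such that:*

1. *if the graph has a $d$-clique, then some $X\in\mathbb R^{N\times k}$ satisfies $X^\top X=I$ and $X^\top Q_tX=0$ for all $t$;*
2. *if $X^\top X\approx I$ and $X^\top Q_tX\approx0$ for all $t$, then the graph has a $d$-clique.*

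*Proof.* A slot is now a triple $(a,b,h)$ with $1\le a\le b\le k$ and $h\in[m]$. Each slot has two groups of $\nu$ coordinates. Column $a$ *owns* the first group and column $b$ owns the second. Each column thus owns $w=m(k+1)$ groups.

Split $X$ into a $k\times k$ block $X_0$ and a block $Y$ whose rows are indexed by the coordinates of the groups. Let $H=\mathrm{diag}(1,\dots,k)$, and let the diagonal matrix $D$ list the owner of each row of $Y$. With $z=(1,\dots,\nu)^\top$, define
$$C_1=I,\quad C_2=\mathbf{11}^\top,\quad C_3=2\,\mathrm{diag}(z)-\mathbf1z^\top-z\mathbf1^\top,\quad C_4=\mathrm{diag}(z)^2-zz^\top,$$
and $(c_1,c_2,c_3,c_4)=(1,1,0,0)$. We need three more kinds of matrices.

- $\mathcal C_{h,e}$ has $C_e$ in the two blocks joining the two groups of each slot with third index $h$, and zeros elsewhere.
- $\mathcal A$ has the adjacency matrix in every block joining the first groups of two distinct slots, and zeros elsewhere.
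- $\mathcal N_{aa'}$ counts the ordered pairs of distinct slots whose first groups are owned by $a$ and $a'$.

Impose the equations
$$Y^\top D^eY=w\,X_0^\top H^eX_0\qquad(e=0,1,2),\tag{4}$$
$$Y^\top\mathcal C_{h,e}Y=c_e\,X_0^\top(\mathbf{11}^\top+I)X_0\qquad(h\in[m],\ e\in[4]),\tag{5}$$
$$Y^\top\mathcal AY=X_0^\top\mathcal NX_0.\tag{6}$$
These are $4m+4<T$ equations of the form $X^\top QX=0$. Append the negative of their sum, and then zero matrices, to obtain $T$ matrices with sum zero. The equations are homogeneous, so we may use the normalization $X^\top X=(w+1)I$.

Given a clique $(p_\sigma)$, take $X_0=I$ and place $e_{p_\sigma}$ in both groups of $\sigma$, each in its owner's column. All the equations hold.

Conversely, suppose they hold approximately. Equation (4) with $e=0$ and the normalization give $X_0^\top X_0\approx I$. By polar decomposition, after multiplying $X$ on the right by an orthogonal matrix we have $X_0\approx I$. Then (4) gives
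$$\|DY-YH\|_F^2=\mathrm{tr}(Y^\top D^2Y)-2\,\mathrm{tr}(Y^\top DYH)+\mathrm{tr}(Y^\top YH^2)\approx0.$$
So each row of $Y$ is approximately supported on its owner's column. Let $y_\sigma,y'_\sigma\in\mathbb R^\nu$ be the owners' entries in the two groups of $\sigma=(a,b,h)$.

Entry $(a,b)$ of (5) says that $y_\sigma^\top C_ey_\sigma'\approx c_e$; for $a=b$ both sides carry a factor $2$. Taking $e=1$, we get
$$\sum_\sigma\|y_\sigma-y'_\sigma\|^2\approx\|Y\|_F^2-2d\approx kw-2d=0.$$
Fix $y=y_\sigma$, and put $\alpha=\sum_iy_i$ and $\gamma=\sum_iiy_i$. The four equations of this slot now read
$$\sum_i y_i^2\approx1,\qquad\alpha^2\approx1,\qquad\sum_i iy_i^2\approx\alpha\gamma,\qquad\sum_i i^2y_i^2\approx\gamma^2.$$
Hence
$$\sum_{i<j}(i-j)^2y_i^2y_j^2=\Big(\sum_i y_i^2\Big)\Big(\sum_i i^2y_i^2\Big)-\Big(\sum_i iy_i^2\Big)^2\approx0.$$
The largest $y_i^2$ is at least $1/(2\nu)$, so $y_\sigma\approx\pm e_{p_\sigma}$ for some vertex $p_\sigma$.

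Finally, add up all entries of (6). The right side is approximately $d(d-1)$. The left side is approximately a signed count of the ordered pairs $\sigma\ne\sigma'$ for which $p_\sigma$ is adjacent to $p_{\sigma'}$. So all pairs are adjacent. $\square$

**The instance.** Let $\rho=\nu^{O(1)}$ be an integer larger than every absolute row sum of every $Q_t$. Build a matrix $R_t$ from the following rows:

- for $a<b$, take $|(Q_t)_{ab}|$ copies of $e_a+\mathrm{sign}((Q_t)_{ab})\,e_b$;
- for each $a$, take $\rho+(Q_t)_{aa}-\sum_{b\ne a}|(Q_t)_{ab}|$ copies of $e_a$.

Then $R_t^\top R_t=\rho I+Q_t$. Stack these blocks into an $n\times N$ matrix $R$. Since $R^\top R=\rho TI$, the matrix $\Pi=RR^\top/(\rho T)$ is an orthogonal projector of rank $N$.

Identify the block indices $t$ with pairs $(t_1,t_2)\in[g]^2$, and put $\kappa=200k$. For a row in block $t$ and a column in block $t'$, use the weight
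$$W_{tt'}=\kappa+[t_1=t_1']+[t_2=t'_2].$$
Then $\mathrm{rank}(W)\le2g-1\le r$, and
$$W_{tt'}^2=\kappa^2+(2\kappa+1)\big([t_1=t_1']+[t_2=t_2']\big)+2[t=t'].$$
Let $\bar\kappa$ be the mean of these $T^2$ numbers, and write $W_{tt'}^2=\bar\kappa(1+E_{tt'})$. Each of the three indicator matrices, minus its mean, is positive semidefinite and annihilates $\mathbf1$. Therefore
$$E\mathbf1=0,\qquad E\succeq\frac2{\bar\kappa}\Big(I-\frac{\mathbf{11}^\top}T\Big),\qquad|E_{tt'}|\le\frac5\kappa=\frac1{40k}.\tag{7}$$

Set $A_{ij}=\bar\kappa\,\Pi_{ij}/W_{ij}^2$. A scalar multiple of $A$ has integer entries of size $O(k^4)$. Also $\mathrm{OPT}>0$, since the weights are positive and $W\circ W\circ A$ has rank $N>kr^2$.

For $B=UV^\top$ with blocks $B_{tt'}$, expanding the square gives $F=F_0+\bar\kappa(G_0+G_1)$, where
$$F_0=\|W\circ A\|_F^2-\bar\kappa k,\qquad G_0=k+\|B\|_F^2-2\langle\Pi,B\rangle,\qquad G_1=\sum_{t,t'}E_{tt'}\|B_{tt'}\|_F^2.$$
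By (7), $F_0\le2\bar\kappa N$.

**Completeness.** Take $X$ from part 1 of Lemma 7.2, and let $U=V=RX/\sqrt{\rho T}$. Then $G_0=0$. Every block satisfies $U_t^\top U_t=I/T$, so $G_1=0$ because $E\mathbf1=0$. Thus $\mathrm{OPT}\le F_0$, and every $(1+\delta/(2N))$-approximation has $G_0+G_1\le\delta$.

**Soundness.** Suppose $G_0+G_1\le\delta\le1/10$. Since $B$ has rank at most $k$, we have $\langle\Pi,B\rangle\le\sqrt k\|B\|_F$. So $G_0\ge(\|B\|_F-\sqrt k)^2$, and hence $\|B\|_F^2\le2G_0+2k$. By (7), $|G_1|\le(G_0+1)/20$, which forces $G_0\le1/4$.

Use the singular value decomposition of $B$ to choose the factors so that $U^\top U=V^\top V$. Write $U=P+Z$ and $V=P-Z$. Then $P^\top Z+Z^\top P=0$, and
$$\|B\|_F^2=\|P^\top P+Z^\top Z\|_F^2,\qquad\langle\Pi,B\rangle=\|\Pi P\|_F^2-\|\Pi Z\|_F^2.$$
It follows that
$$G_0\ge\|P^\top P-I\|_F^2+2\|(I-\Pi)P\|_F^2+2\langle P^\top P,Z^\top Z\rangle.\tag{8}$$
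In particular $\frac12I\preceq P^\top P\preceq\frac32I$, so the last term of (8) is at least $\|Z\|_F^2$.

Put $S_t=P_t^\top P_t+Z_t^\top Z_t$ and $S'_t=P_t^\top Z_t+Z_t^\top P_t$. Then $\|B_{tt'}\|_F^2=\langle S_t+S_t',\,S_{t'}-S'_{t'}\rangle$. As $E$ is symmetric,
$$G_1=\sum_{t,t'}E_{tt'}\langle S_t,S_{t'}\rangle-\sum_{t,t'}E_{tt'}\langle S'_t,S'_{t'}\rangle.$$
We have $\sum_t\|S'_t\|_F\le2\|P\|_F\|Z\|_F$ and $\|P\|_F^2\le3k/2$. By (7), the second sum is thus at most $\frac12\|Z\|_F^2$. Let $\bar S$ be the mean of the $S_t$. Bounding the first sum by (7) and adding (8), we obtain
$$\delta\ge\|P^\top P-I\|_F^2+2\|(I-\Pi)P\|_F^2+\frac12\|Z\|_F^2+\frac2{\bar\kappa}\sum_t\|S_t-\bar S\|_F^2.$$

Hence $P^\top P\approx I$, $\Pi P\approx P$, and $P_t^\top P_t\approx I/T$ for every $t$. Let $X=R^\top P/\sqrt{\rho T}$, so that $RX/\sqrt{\rho T}=\Pi P$. Then $X^\top X\approx I$ and
$$\frac1{\rho T}X^\top(\rho I+Q_t)X\approx P_t^\top P_t\approx\frac IT.$$
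This gives $X^\top Q_tX\approx0$ for all $t$. By Lemma 7.2, the graph has a $d$-clique.

Finally, $\delta/(2N)\ge n^{-C}$ for an absolute constant $C$. So the cost of any $(1+n^{-C})$-approximation decides $d$-Clique, which proves Theorem 1.3. $\square$
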